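# Stochastic programs with complementarity constraints simulated by Bernoulli trials: Exact solvability of the sample-path problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the sample-path approximation of a stochastic mathematical program with complementarity constraints has a solution when the simulated constraints are step functions. In our model, independent runs return integer vectors determined by finitely many Bernoulli trials, generated from common random numbers. To a solution of the true constraint equations with linearly independent gradients we attach a lattice, by a recursion resembling a controllability test. If this is the whole integer lattice, then almost surely the simulated equations have exact solutions nearby for all large sample sizes. This gives a criterion for local consistency of the unrelaxed sample-path program. For any lattice, under a constant rank condition, the probability of an exact solution converges to a positive limit, which we identify. We also treat the simulated stationarity system, at a nondegenerate point and with smoothly converging, independent derivative estimates. Its limiting probability of being solvable can be less than one, and can depend on the objective, even when the program is consistent.

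**Keywords:** stochastic mathematical programs with complementarity constraints, sample-path methods, step functions, exact feasibility, renewal theory

## 1 Introduction

A sample-path method fixes the random numbers of a simulation and solves the deterministic problem that results. Birbil, Gürkan, and Listeş (2004) analyzed this method for stochastic mathematical programs with complementarity constraints (SMPCC's). They describe two versions. One solves the simulated program. The other solves a simulated stationarity system, in which functions and derivatives may have unrelated estimators. Under a determinantal sign condition, they prove that this system almost surely has solutions near the true one for all large sample sizes.

Their reason for introducing the second version is that simulated functions can be step functions. Their theorems nevertheless require the simulated *constraints* to be continuous. This excludes a constraint that counts customers, vehicles, or working components. For such a constraint, complementarity asks a step function to equal zero, and the function may jump over that value.

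We study how often this happens. The answer involves both the arithmetic of the jumps and the freedom left by the constraints. A spare variable lets one move across some discontinuities. The sampling noise met in doing so displaces the solution across further discontinuities, and so on. The jumps reached in this way generate a lattice $\Lambda$. Errors in $\Lambda$ can be removed, and what remains is a renewal problem with several parameters.

For independent runs built from finitely many Bernoulli trials, as specified in Section 2, the contributions are the following.

- For equations with linearly independent gradients, we prove almost-sure eventual solvability when $\Lambda$ is the whole integer lattice. For any $\Lambda$, under a constant rank condition, we determine the limiting probability of solvability. No monotonicity or unimodularity is assumed.
- We prove local almost-sure convergence of the unrelaxed sample-path program at a minimizer that satisfies the linear independence constraint qualification, provided $\Lambda$ is the whole lattice on one branch.
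- We find the limiting probability that the simulated stationarity system is solvable. Here we assume strict complementarity, a nonsingular Jacobian, and independent derivative estimates converging in $C^1$.

Section 2 gives the model and reviews earlier work. Section 3 contains the main results, Section 4 discusses the limit and two examples, and Section 5 concludes. The two probabilistic arguments behind Section 3 are in Appendices 1 and 2.

## 2 Background material and the simulation model

Let $\Theta\subseteq\mathbb R^{n_0}$ be open, and let $f,g,h$, and $F=(F_{ki})$ be twice continuously differentiable on $\Theta$. The problem is

$$\text{SMPCC}\qquad \min f(z)\quad\text{s.t.}\quad \min_{1\le i\le l}F_{ki}(z)=0\ \ (k=1,\dots,m),\quad g(z)\le0,\quad h(z)=0 .$$

Put $L=f-F\Gamma+g\lambda+h\mu$. Following Scheel and Scholtes (2000), weak stationarity means

$$z\text{ is feasible},\qquad \nabla_zL=0,\qquad \lambda\ge0,\qquad g_r(z)\lambda_r=0,\qquad F_{ki}(z)\Gamma_{ki}=0. \tag{1}$$

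The linear independence constraint qualification (LICQ) requires independent gradients for all vanishing components of $F,g,h$. Upper level strict complementarity (ULSC) requires that, in each row of $F$ with at least two vanishing entries, these entries have nonzero multipliers.

Some components of $F,g,h$ are known exactly. The others, called *counting components*, are simulated as follows. Let $U_{ij}$, for $i\ge1$ and $1\le j\le s$, be independent and uniform on $[0,1]$. Trial $j$ of run $i$ succeeds at $z$ if $U_{ij}\le\theta_j(z)$, where $\theta_j:\Theta\to(0,1)$ is twice continuously differentiable. The run returns

$$Y_i(z)=\Phi\big(1\{U_{i1}\le\theta_1(z)\},\dots,1\{U_{is}\le\theta_s(z)\}\big),$$

where $\Phi$ is any table of integer vectors indexed by $\{0,1\}^s$. For a fixed target vector $\kappa$, the counting components and their estimates are

$$H(z)=\mathbb EY_1(z)-\kappa,\qquad H^n(z)=\frac1n\Big(\sum_{i\le n}Y_i(z)-\lfloor n\kappa\rfloor\Big). \tag{2}$$

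We assume throughout that the differences of the values of $\Phi$ generate the whole integer lattice. This and the rounding in (2) remove divisibility conditions on $n$. Every distribution on a fixed finite set, with positive probabilities depending smoothly on $z$, can be generated by such trials.

The program MPCC$_n$ results from replacing $H$ by $H^n$ and $f$ by an estimate $f_n$. The system STAT$_n$ results from (1) by replacing $H$ by $H^n$, and $J=(\nabla f,\nabla g,\nabla h,\nabla F)$ by an estimate $J^n$. It is system (12) of Birbil *et al.* (2004).

The existence theorems of that paper and of Gürkan *et al.* (1999) rest on continuity of the estimates. Later work often avoids exact feasibility, by penalizing the constraints (Liu *et al.* (2011)) or by relaxing them (Lew *et al.* (2022)). For discontinuous estimating equations, Pakes and Pollard (1989) work with approximate roots. Franguridi *et al.* (2021) note that quantile equations usually have no exact root, and obtain residuals of order nearly $1/n$.

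Exact solvability has been studied in settings with additional structure. Baldwin and Klemperer (2019) relate the existence of equilibria with indivisible goods to unimodularity. Oertel *et al.* (2020) use lattice indices to bound the densities of well-behaved right-hand sides in integer programming. For one equation in one unknown, our limit is the classical probability that a random walk with drift visits a remote integer; see Erdős *et al.* (1949) and Spitzer (1976). We know of no corresponding result for nonmonotone systems, or for systems with spare variables.

We call a sequence of events *negligible* if their probabilities are $O(n^{-a})$ for every $a$. The letters $c,C$ denote positive constants independent of $n$, and estimates are meant for large $n$. The probability space is complete, so that solvability is an event. Let $R_n(\theta)$ be the sum of the first $n$ outputs at the success probabilities $\theta\in[0,1]^s$, minus its mean.

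**Lemma 1** *Outside a negligible event the sample is typical, in the following sense. The $U_{ij}$ are distinct, and every box in $[0,1]^s$ of volume $v$ contains $nv$ of the points $U_1,\dots,U_n$, up to an error of $(1+nv)^{1/2}\log^2n$. For a typical sample and all $\theta,\theta'$,*

$$|R_n(\theta)|\le C\sqrt n\log^2n,\qquad |R_n(\theta)-R_n(\theta')|\le C(1+n|\theta-\theta'|)^{1/2}\log^2n. \tag{3}$$

**Proof.** By Bernstein's inequality, a given box exceeds any fixed fraction of the stated error with probability at most $2\exp(-c\log^2n)$. There are polynomially many boxes with corners in $n^{-1}\mathbb Z^s$. Every box lies between two of them whose volumes differ by at most $2s/n$. This proves the first assertion.

The vector $R_n(\theta)$ is a bounded combination of $2^s$ box errors. Changing one coordinate at a time expresses $R_n(\theta)-R_n(\theta')$ as a bounded combination of the errors of at most $s2^{s-1}$ boxes, each of volume at most $|\theta-\theta'|$. ∎

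In particular, $H^n\to H$ uniformly, almost surely.

## 3 Exact solution of the sample-path problems

### 3.1 The reachable lattice

Let $H$ now denote any $d\ge1$ of the counting components, and restrict $\Phi$ accordingly. Let $G$ be a known $C^1$ map. Suppose that $G(\bar z)=0$, that $H(\bar z)=0$, and that the gradients of all these components are linearly independent at $\bar z$. We study

$$G(z)=0,\qquad H^n(z)=0. \tag{4}$$

The space $\mathcal T=\ker\nabla G(\bar z)$ has dimension $d_0+d$, where $d_0\ge0$ counts the spare variables.

The *jump* $V_j$ is the change in $\Phi$ when trial $j$ turns from failure to success, the other trials being drawn with the probabilities $\theta(\bar z)$. Its set of possible values does not depend on $\bar z$. Since $\mathbb EY_1$ is affine in each $\theta_j$,

$$\nabla H(\bar z)=\sum_j\mathbb E[V_j]\,\nabla\theta_j(\bar z). \tag{5}$$

For a set $I$ of trials, let $\Lambda(I)\subseteq\mathbb Z^d$ be the group generated by their possible jumps. Starting from $I_0=\emptyset$, define

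$$K_r=\{x\in\mathcal T:\nabla H(\bar z)x\in\operatorname{span}\Lambda(I_r)\},\qquad I_{r+1}=\{j:\nabla\theta_j(\bar z)\text{ does not vanish on }K_r\}. \tag{6}$$

Both sequences increase, and after at most $s$ steps they stop at $K_*$ and $I_*$. We call $\Lambda=\Lambda(I_*)$ the *reachable lattice*. The recursion resembles the construction of controllable subspaces (Wonham (1985)).

Put $q=d-\operatorname{rank}\Lambda$, and let $\tau$ be the index of $\Lambda$ in $\mathbb Z^d\cap\operatorname{span}\Lambda$. Choose a linear map $\pi$ with kernel $\operatorname{span}\Lambda$ that maps $\mathbb Z^d$ onto $\mathbb Z^q$. Then $\pi\nabla H(\bar z)$ maps $\mathcal T$ onto $\mathbb R^q$ with kernel $K_*$. So for each $j\notin I_*$ there is a unique $u_j\in\mathbb R^q$ with

$$\nabla\theta_j(\bar z)x=u_j\cdot\pi\nabla H(\bar z)x\qquad(x\in\mathcal T).$$

Let $X_j$ be independent two-sided compound Poisson processes with rate one, jumps distributed as $V_j$, and $X_j(0)=0$. Define

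$$X(t)=\sum_{j\notin I_*}X_j(u_j\cdot t),\qquad p=\frac1\tau\,\mathbb E\left[\frac1{\operatorname{vol}\{t\in\mathbb R^q:X(t)\in\Lambda\}}\right]. \tag{7}$$

For $q=0$ the volume is one.

We say that the *constant rank condition* holds if $(\theta_j)_{j\notin I_*}$, restricted to the manifold $\{G=0\}$, has constant rank near $\bar z$. It holds whenever $d_0=0$. It also holds if $G$ is affine and each $\theta_j$ is affine, or is a logistic function of an affine function.

**Theorem 1** *In the setting above, the following statements hold.*

*1°. If $\Lambda=\mathbb Z^d$, then outside a negligible event (4) has a solution within $Cn^{-1/2}\log^3n$ of $\bar z$. In particular, almost surely it has one for all large $n$.*

*2°. If the constant rank condition holds, then $p>0$, and for every sufficiently small neighborhood $N$ of $\bar z$,*

$$\mathbb P\big(\text{(4) has a solution in }N\big)\to p.$$

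*If moreover $p<1$, then almost surely (4) has a solution in $N$ for infinitely many $n$ and has none for infinitely many $n$.*

**Proof.** Choose a $C^1$ chart $\zeta$ of $\{G=0\}$ on a small ball about the origin of $\mathbb R^{d_0}\times\mathbb R^d$, with $\zeta(0)=\bar z$ and $H(\zeta(x,y))=y$. In this chart $K_r=\mathbb R^{d_0}\times\operatorname{span}\Lambda(I_r)$. For $w=(x,y)$ put

$$S_n(w)=nH^n(\zeta(w/n))\in\mathbb Z^d,\qquad\text{so that}\qquad \mathbb ES_n(w)=y+n\kappa-\lfloor n\kappa\rfloor. \tag{8}$$

By the definition of $\Lambda$, the class of $\Phi$ modulo $\Lambda$ does not depend on the trials in $I_*$. We claim that in both cases

$$S_n\bmod\Lambda\ \text{ is constant in the directions of }K_*. \tag{9}$$

In case 1° this is trivial. In case 2°, the map $\pi H$ is a polynomial in the $\theta_j$ with $j\notin I_*$. The kernel of the derivative of $(\theta_j\circ\zeta)_{j\notin I_*}$ is therefore contained in $K_*$. It equals $K_*$ at the origin, and hence throughout a small ball by constant rank. Thus, for $j\notin I_*$, we have $\theta_j(\zeta(x,y))=\vartheta_j(\pi y)$ for a $C^1$ function $\vartheta_j$ with gradient $u_j$ at zero. This proves (9).

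Put $\rho_n=\sqrt n\log^3n$. Proposition 3 in Appendix 2 shows that, outside a negligible event, if $S_n(w_0)\in\Lambda$ for some $|w_0|\le\rho_n$, then $S_n$ has a zero of norm at most $C\rho_n$. Taking $w_0=0$ and using the Borel–Cantelli lemma gives 1°.

In case 2°, write $S_n(x,y)\bmod\Lambda=\bar S_n(\pi y)$. Proposition 2 in Appendix 1 applies to $\bar S_n$, with the group $\mathbb Z^d/\Lambda$ and the trials outside $I_*$. It shows that $\bar S_n$ has a zero with limiting probability $p>0$, and that its zeros are $O(\sqrt n)$ in probability. A solution of (4) in $N$ gives such a zero. Conversely, except on an event of vanishing probability, such a zero gives a point $w_0$ as above, and so a solution in $N$. This proves the limit.

The events "solvable infinitely often" and "unsolvable infinitely often" have probabilities at least $p$ and $1-p$. Both are invariant under finite permutations of the runs. The Hewitt–Savage zero-one law completes the proof. ∎

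### 3.2 The program and the stationarity system

A *branch* at a feasible point $\bar z$ is a choice of one vanishing entry in each row of $F(\bar z)$. Its equations set these entries and $h$ to zero. Under LICQ they have the form studied above. We call the branch *reachable* if its lattice is the whole integer lattice, or if its equations contain no counting component.

**Theorem 2** *Let $\bar z$ be a feasible point of SMPCC at which LICQ holds.*

*1°. If some branch at $\bar z$ is reachable, then almost surely MPCC$_n$ has feasible points $z_n$ for all large $n$, with $z_n\to\bar z$.*

*Suppose in addition that $\bar z$ solves SMPCC restricted to a compact neighborhood $N$, and that $f_n\to f$ uniformly on $N$ almost surely. Then almost surely the infimum of MPCC$_n$ on $N$ tends to $f(\bar z)$. Every cluster point of feasible points in $N$ whose optimality gaps tend to zero solves SMPCC on $N$.*

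*2°. Suppose that $\bar z$ has only one branch, that $g(\bar z)<0$, and that the branch satisfies the constant rank condition. Then, in every sufficiently small neighborhood of $\bar z$, MPCC$_n$ is feasible with limiting probability $p$. If $p<1$, it is almost surely infeasible there for infinitely many $n$.*

**Proof.** Fix a reachable branch. By LICQ, there are points $z'$ arbitrarily near $\bar z$ that solve its equations, satisfy $g(z')<0$, and make all other entries of $F$ positive.

The branch is still reachable at such points. Indeed, for a fixed subspace $W$, the space $\{x\in\ker\nabla G(z'):\nabla H(z')x\in W\}$ varies continuously with $z'$, by LICQ. Induction in (6) then gives $I_r(z')\supseteq I_r(\bar z)$.

By Theorem 1, the simulated branch equations almost surely have solutions converging to $z'$. If they contain no counting component, use $z'$ itself. These solutions are eventually feasible, since the estimates converge uniformly. A diagonal argument over a sequence of points $z'\to\bar z$ gives the points $z_n$.

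It follows that the upper limit of the infima is at most $f(\bar z)$. Uniform convergence also makes every cluster point of feasible points of MPCC$_n$ in $N$ feasible for SMPCC. Compactness of $N$ now gives the rest of 1°.

In 2°, almost surely for large $n$, feasibility near $\bar z$ is equivalent to the simulated branch equations. Theorem 1 applies. ∎

Now let $\bar\xi=(\bar z,\bar\Gamma,\bar\lambda,\bar\mu)$ solve (1), and set the multipliers of the inactive constraints to zero. Let $H$ collect the active counting components, of which we assume there is at least one. Let $G$ collect $\nabla_zL$ and the other active constraints.

Then $G=0$, $H=0$ is a square system in $z$ and the active multipliers. If its Jacobian is nonsingular, Section 3.1 applies with $d_0=0$, so that $I_*=\emptyset$ and $\Lambda=\{0\}$. We write $p_{\rm stat}$ for the resulting number (7). Here $u_j^\top=\nabla\theta_j(\bar z)T$, where $T$ is the derivative of $z$ with respect to $y$ along the solutions of $G=0$, $H=y$.

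**Theorem 3** *Assume the following:*

*1) ULSC holds at $\bar\xi$, and $\bar\lambda_r>0$ whenever $g_r(\bar z)=0$.*

*2) The Jacobian of the square system is nonsingular at $\bar\xi$.*

*3) The sequence $\{J^n\}$ is independent of the $U_{ij}$, and almost surely $J^n\to J$ in $C^1$ on a fixed neighborhood of $\bar z$.*

*Then, in every sufficiently small neighborhood of $\bar\xi$, STAT$_n$ is solvable with limiting probability $p_{\rm stat}>0$. If $p_{\rm stat}<1$, it is almost surely unsolvable there for infinitely many $n$.*

**Proof.** Condition on $\{J^n\}$. Near $\bar\xi$ and for large $n$, the inactive constraints stay inactive, so their multipliers vanish. By 1), every active constraint must hold with equality. Hence STAT$_n$ is locally equivalent to $G^n=0$, $H^n=0$, where $G^n$ is $G$ with $J$ replaced by $J^n$.

The maps $(G^n,H)$ converge in $C^1$ to $(G,H)$. By 2), for large $n$ they are injective on a fixed neighborhood, and their inverses converge in $C^1$ on a fixed ball about zero. Let $z_n(y)$ be the $z$-part of the inverse image of $(0,y)$. It remains to solve $nH^n(z_n(t/n))=0$ for $t\in\mathbb R^d$. The left side has mean $t+n\kappa-\lfloor n\kappa\rfloor$.

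Proposition 2, with $\vartheta^n=\theta\circ z_n$, gives the conditional limit $p_{\rm stat}$. Its bound on the zeros shows that the limit is the same for every small neighborhood. Bounded convergence removes the conditioning. The last assertion follows from the zero-one argument of Theorem 1, applied conditionally. ∎

Under 1), assumption 2) is the determinantal sign condition of Birbil *et al.* (2004). ULSC also fixes the signs of the biactive multipliers near $\bar\xi$. So if $\bar\xi$ is C-stationary or strongly stationary, imposing that property on STAT$_n$ leaves the limit unchanged.

## 4 Discussion

When $\Lambda=\{0\}$, the number $p$ has an explicit upper bound, and a second determinantal sign condition decides whether the bound is attained. Take $\pi$ to be the identity. For a set $I$ of $d$ trials occurring in (7), let $u_I$ be the matrix with columns $u_j$, $j\in I$.

**Proposition 1** *If $\Lambda=\{0\}$, then*

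$$p\le\sum_{|I|=d}|\det u_I|\prod_{j\in I}\mathbb P(V_j\ne0). \tag{10}$$

*Equality holds if and only if $\det u_I\cdot\det(v_j)_{j\in I}>0$ whenever $\det u_I\ne0$ and each $v_j$ is a nonzero possible jump of trial $j$.*

**Proof.** By (5), $\sum_j\mathbb E[V_j]u_j^\top$ is the identity. By the Cauchy–Binet formula, at least one of the products of determinants is therefore positive.

The nonzero jumps of $X$ occur on a stationary Poisson hyperplane process whose normals span $\mathbb R^d$. The right side of (10) is its vertex intensity. This equals the cell intensity, which is $\mathbb E[1/\operatorname{vol}Z_0]$ for the cell $Z_0$ containing the origin (Schneider and Weil (2008), Sections 10.3 and 10.4). Since $X=0$ on $Z_0$, we obtain (10). Equality holds exactly when, almost surely, $X$ vanishes on no other cell. The rest is a sign argument of the kind used by Müller *et al.* (2016).

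Assume the sign condition, and suppose $X(t)=0$ in another cell. List the normals and jumps $(u_i,v_i)$ of the hyperplanes separating $t$ from $0$. Then $\sum_ic_iv_iu_i^\top t=0$ with $c_i=|u_i\cdot t|^{-1}$. Append further possible pairs, with weights one, whose normals form a basis of a complement of the span of these $u_i$. Choose $t'\ne0$ orthogonal to the new normals, with $u_i\cdot t'=u_i\cdot t$ for the old ones. The enlarged matrix $\sum_ic_iv_iu_i^\top$ annihilates $t'$. Its determinant is positive by Cauchy–Binet, a contradiction.

Conversely, suppose some product with $\det u_I\ne0$ is nonpositive. Interpolate between the matrix $\sum v_ju_j^\top$ of this choice and that of a positive choice. This gives weights $c_i\ge0$ and a vector $t$ with $\sum_ic_i(u_i\cdot t)v_i=0$, where not all coefficients vanish. The $v_i$ are integer vectors, so there is an integer relation $\sum_im_iv_i=0$ whose coefficients have the same signs. With positive probability, the hyperplanes separating $0$ from $t$ consist of exactly $|m_i|$ for each pair $(u_i,v_i)$. Then $X$ vanishes on a second cell. ∎

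**Example 1.** The two versions of the method can behave differently on the same problem. Near the origin of $\mathbb R^2$, let $\theta_j=\frac12+z_j$, $\Phi(B)=B_1+2B_2$, and $\kappa=\frac32$. Then $H=z_1+2z_2$. For $\alpha>0$ consider

$$\min\ \tfrac12(z_1^2+\alpha z_2^2)\qquad\text{s.t.}\qquad \min\{z_2+\tfrac18,\ H(z)\}=0.$$

The origin is the unique minimizer. Here $K_0$ is spanned by $(2,-1)$, so $I_1=\{1,2\}$ and $\Lambda=\mathbb Z$. By Theorem 2, the sample-path program converges almost surely.

For the stationarity system, $T=(\alpha,2)^\top/(\alpha+4)$, and Proposition 1 gives

$$p_{\rm stat}=\frac{\alpha+2}{\alpha+4}.$$

Thus STAT$_n$ is almost surely unsolvable near the solution for infinitely many $n$, even with exact derivatives. The limiting probability takes every value in $(\frac12,1)$ as the objective varies. Continuity of the constraint estimate is the only hypothesis of Theorem 1 of Birbil *et al.* (2004) that fails.

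**Example 2.** One step of (6) is not always enough. Near the origin of $\mathbb R^3$, let

$$\theta=\big(\tfrac12+z_1,\ \tfrac12+z_2,\ \tfrac12+z_3+\varepsilon(z_1+z_2),\ \tfrac12+z_3\big),\qquad \Phi(B)=(B_1+B_2,\ B_3+2B_4),$$

with $\kappa=(1,\frac32)$. For every $\varepsilon$, the solutions of $H=0$ form the line $z_1+z_2=z_3=0$. Trials 3 and 4 do not change along it, so $I_1=\{1,2\}$.

If $\varepsilon=0$, the recursion stops there. Then $\Lambda=\mathbb Z\times\{0\}$, $u_3=u_4=\frac13$, and $p=\frac23$.

If $\varepsilon\ne0$, then $I_2$ contains all four trials and $\Lambda=\mathbb Z^2$. The equations are almost surely solvable for all large $n$. Sampling error in the first equation makes $z_1+z_2$ fluctuate along its solution set, which gives the second equation many chances to hold.

## 5 Summary and conclusions

For constraints simulated by finitely many Bernoulli trials per run, with linearly independent gradients, we have related exact solvability to the reachable lattice. When it is the whole integer lattice, no relaxation or smoothing is needed for almost-sure existence. Under constant rank, the limiting probability is given by (7) for every lattice. A nondegenerate stationarity system has no spare variable, so passing to it can lose the almost-sure existence enjoyed by the program.

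A full lattice is sufficient for $p=1$ but not necessary, as a single trial with unit jumps shows. We have not proved that $p=1$ always implies almost-sure eventual solvability. Nor do we treat dependent runs, proper lattices without constant rank, or STAT$_n$ without strict complementarity.

## Appendix 1: A renewal theorem with several parameters

Let $\mathcal G$ be an abelian group, and let $\pi:\mathcal G\to\mathbb Z^q$ be a surjective homomorphism whose kernel has finite order $\tau$. Let $\Phi:\{0,1\}^s\to\mathcal G$ be a table whose differences generate $\mathcal G$. Let $O\subset\mathbb R^q$ be a closed ball about zero, and let $\vartheta^n\to\vartheta$ in $C^1$, all these maps taking $O$ into $(0,1)^s$. For $\kappa_n\in\mathcal G$ and $t\in nO$, put

$$\bar S_n(t)=\sum_{i\le n}\Phi\big((1\{U_{ij}\le\vartheta^n_j(t/n)\})_j\big)-\kappa_n.$$

Assume that $\mathbb E\pi\bar S_n(t)-t$ is independent of $t$ and bounded in $n$. Define $X(t)=\sum_jX_j(u_j\cdot t)\in\mathcal G$, with $u_j=\nabla\vartheta_j(0)$ and with jumps drawn at $\vartheta(0)$. Differentiating the mean gives $\mathbb E\pi X(t)=t$.

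Let $\mu$ be the law of one output at $\vartheta(0)$. Let $\varphi$ be the centered normal density with the covariance of its image under $\pi$; for $q=0$ put $\varphi=1$. We need the following form of the local limit theorem (cf. Spitzer (1976), Section 7).

**Lemma 2** *Let $\mu_n\to\mu$ be laws on the range of $\Phi$, and let $W$ be a sum of $n'$ independent variables with law $\mu_n$, where $n'/n\to1$. Then, uniformly in $\gamma\in\mathcal G$,*

$$\tau n^{q/2}\,\mathbb P(W=\gamma)=\varphi\big((\pi\gamma-\mathbb E\pi W)/\sqrt n\big)+o(1).$$

**Proof.** Use Fourier inversion on the dual group, which consists of $\tau$ tori of equal mass. The generating assumption gives $|\hat\mu|<1$ except at the trivial character. So $|\hat\mu_n|\le1-c$ outside any fixed neighborhood of that character. Inside a small one, $|\hat\mu_n(\omega)|\le\exp(-c|\omega|^2)$, since the covariance is nonsingular. After centering and rescaling by $\sqrt n$, the integrand converges pointwise to the normal characteristic function. Dominated convergence applies. ∎

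**Proposition 2** *Under these assumptions,*

$$\mathbb P(\bar S_n\text{ has a zero})\to\tau^{-1}\,\mathbb E\big[1/\operatorname{vol}\{X=0\}\big]>0.$$

*Moreover, $\limsup_n\mathbb P(\bar S_n\text{ has a zero with }|t|>M\sqrt n)\to0$ as $M\to\infty$.*

**Proof.** For $q=0$ this is Lemma 2, so let $q\ge1$. Apply (3) to the table $\pi\Phi$. For a typical sample, every zero satisfies

$$|t|\le|\pi\bar S_n(0)|+C(1+|t|)^{1/2}\log^2n.$$

Since $\mathbb E|\pi\bar S_n(0)|^2=O(n)$, the second assertion follows.

Fix $M$ and an integer $L$. The *window* is the union of the cubes $Q=t_Q+[0,L)^q$, $t_Q\in L\mathbb Z^q$, contained in $[-M\sqrt n,M\sqrt n]^q$. We also divide it into unit cubes $A$, with corners $t_A$.

For a cube of either size, let $N_Q$ count the pairs $(i,j)$ with $U_{ij}$ in the interval $\vartheta^n_j(\bar Q/n)$. This is a sum of independent indicators with bounded total mean, so its exponential moments are bounded uniformly in $n$ and in the position of the cube. The field $\bar S_n$ takes at most $(1+N_Q)^s$ values on $Q$, and $\pi\bar S_n$ oscillates there by at most $CN_Q$.

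*Step 1: distant cubes rarely share a value.* Let $A,A'$ be distinct unit cubes, and put $D=t_{A'}-t_A$. The increment of $\pi\bar S_n$ between their corners has mean $D$. It is a sum of $n$ independent bounded terms, each nonzero with probability at most $C|D|/n$. By Bernstein's inequality, its norm is below $|D|/2$ with probability at most $C\exp(-c|D|)$. Otherwise a shared value requires $N_A+N_{A'}\ge c|D|$. The Cauchy–Schwarz inequality gives

$$\mathbb E\big[\#\bar S_n(A)\,1\{\bar S_n(A)\cap\bar S_n(A')\ne\emptyset\}\big]\le C\exp(-c|D|). \tag{11}$$

The same argument, with Poisson counts, proves (11) for $X$.

*Step 2: the number of values in a cube.* We show that, uniformly over the window,

$$\mathbb E\#\bar S_n(Q)\to r(L):=\mathbb E\#X([0,L)^q). \tag{12}$$

Take any sequence of cubes. For each $j$, consider the points $n(U_{ij}-\vartheta^n_j(t_Q/n))$ that fall in $[-CL,CL]$, marked by the jumps of their runs. The probability that some run supplies two points is $O(1/n)$. By Poisson approximation of the binomial law, these marked processes converge jointly in total variation to the jump processes of the $X_j$. Also,

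$$n\big(\vartheta^n_j((t_Q+t)/n)-\vartheta^n_j(t_Q/n)\big)\to u_j\cdot t\quad\text{uniformly on }[0,L]^q.$$

Given the Poisson points $\sigma_a$, belonging to trials $j(a)$, fix signs and consider the inequalities $\pm(u_{j(a)}\cdot t-\sigma_a)\ge0$. The vectors $(\sigma_a)$ for which they have a solution in $[0,L]^q$ form a closed convex set, whose boundary has measure zero. Almost surely, therefore, each such system is either unsolvable in the closed cube or holds strictly on an open subset of it.

Both properties survive uniformly small perturbations. Hence $\#\bar S_n(Q)$ converges in distribution to $\#X([0,L)^q)$. The moment bounds give (12).

*Step 3: the probability of a zero in a cube.* Call run $i$ *near* if $|U_{ij}-\vartheta^n_j(0)|\le n^{-1/3}$ for some $j$. The other runs have constant output on the window; let $W$ be their sum. Let $\mathcal F_n$ record which runs are near, together with their random numbers. On the window, $\bar S_n=W+Z_n$ for an $\mathcal F_n$-measurable field $Z_n$. Thus

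$$\mathbb P(0\in\bar S_n(Q)\mid\mathcal F_n)=\sum_{\gamma\in Z_n(Q)}\mathbb P(W=-\gamma\mid\mathcal F_n). \tag{13}$$

Except with probability $\exp(-n^{3/4})$, at most $n^{3/4}$ runs are near. Lemma 2 then applies conditionally to $W$. Since $\varphi$ is even, the term for $\gamma=Z_n(t)$ is

$$\tau^{-1}n^{-q/2}\Big(\varphi\big(\mathbb E[\pi\bar S_n(t)\mid\mathcal F_n]/\sqrt n\big)+o(1)\Big).$$

This conditional mean oscillates on $Q$ by at most $CN_Q$. At $t_Q$ its expectation is $t_Q+O(1)$. Its variance is $O(n^{2/3})$, since each of its $n$ independent bounded summands equals a fixed constant with probability $1-O(n^{-1/3})$. As $\varphi$ is Lipschitz, (12), (13), and Cauchy–Schwarz give

$$\tau n^{q/2}\,\mathbb P(0\in\bar S_n(Q))=r(L)\,\varphi(t_Q/\sqrt n)+o(1),$$

uniformly over the window. Summing, we obtain

$$\sum_Q\mathbb P(0\in\bar S_n(Q))\to\frac{r(L)}{\tau L^q}\int_{[-M,M]^q}\varphi. \tag{14}$$

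*Step 4: zeros in two cubes.* The event in (11) belongs to $\mathcal F_n$. Using (13) for a unit cube, we get

$$\mathbb P\big(0\in\bar S_n(A)\cap\bar S_n(A')\big)\le Cn^{-q/2}\exp(-c|D|)+\exp(-n^{3/4}).$$

For a given $D$, at most a fraction $|D|_1/L$ of the unit cubes $A$ lie in a different large cube from $A+D$. The sum over all such pairs is therefore at most $CM^q/L+o(1)$, with $C$ independent of $L$. By Bonferroni's inequality, the probability of a zero in the window differs from the left side of (14) by at most this amount.

*Step 5: the constant.* For $Q=[0,L)^q$,

$$\int_Q\frac{dt}{\operatorname{vol}\{X=X(t)\}}=\sum_{\gamma\in X(Q)}\frac{\operatorname{vol}(Q\cap\{X=\gamma\})}{\operatorname{vol}\{X=\gamma\}}.$$

The field $X$ has stationary increments, so the left side has mean $L^q\,\mathbb E[1/\operatorname{vol}\{X=0\}]$. By Step 2, all numerators on the right are almost surely positive. Each term is at most one, and equals one unless $\gamma$ is also attained outside $Q$. By (11) for $X$, the expected number of such values is $O(L^{q-1})$. Hence

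$$r(L)/L^q\to\mathbb E\big[1/\operatorname{vol}\{X=0\}\big].$$

This limit is positive, because (11) also gives $\mathbb E\operatorname{vol}\{X=0\}<\infty$. Letting $n$, then $L$, and then $M$ tend to infinity finishes the proof. ∎

## Appendix 2: Removing errors in the reachable lattice

We keep the notation of the proof of Theorem 1. Let $\mathcal D_n$ be the event that $S_n(w_0)\in\Lambda$ for some $|w_0|\le\rho_n$.

**Proposition 3** *Suppose that (9) holds for every sample. Then, for some $C$, the event that $\mathcal D_n$ occurs and $S_n$ has no zero of norm at most $C\rho_n$ is negligible.*

**Proof.** We construct many approximate zeros that can be adjusted through disjoint sets of random numbers. A small random perturbation, preserving the law of the sample, then makes one of them exact. This is a variant of the sprinkling technique for random graphs (Ajtai *et al.* (1982)).

We may assume $\Lambda\ne\{0\}$, so that $I_1\ne\emptyset$. Identify $y\in\mathbb R^d$ with $(0,y)$. Put $\psi_j(w)=n\theta_j(\zeta(w/n))$, so that trial $j$ of run $i$ succeeds at $w$ exactly when $nU_{ij}\le\psi_j(w)$.

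All points below have norm $O(\rho_n)$. On such points $\nabla\psi_j$ converges uniformly to $\omega_j=\nabla(\theta_j\circ\zeta)(0)$. For a typical sample, (3) and (8) give $|S_n(w)|=O(\rho_n)$ and

$$|S_n(w')-S_n(w)-(y'-y)|\le C(1+|w'-w|)^{1/2}\log^2n. \tag{15}$$

*Step 1: near-zeros.* Put $C_0=2s\max|\Phi|$. Call $w$ a *near-zero* if $S_n(w)\in\Lambda$ and $|S_n(w)|\le C_0$. For each fixed $\epsilon>0$, a typical sample has the following property.

> (16) If $\Delta=S_n(w)\in\Lambda$ and $|\Delta|\le\ell$, where $n^\epsilon\le\ell=O(\rho_n)$, then there is a near-zero within $\ell^{0.55}$ of $w-\Delta$.

To see this, consider $\xi\mapsto\xi-S_n(w-\Delta+\xi)$ on the ball of radius $\ell^{0.55}$ in $\operatorname{span}\Lambda$. By (9) and (15), it maps this ball into itself. Close its graph and take convex hulls of the values. Kakutani's theorem gives a point at which zero is a convex combination of limiting values of $S_n$.

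The $U_{ij}$ are distinct, so at most $s$ runs change their output near any given point. These limiting values are therefore within $C_0$ of the value at the point itself. That point is a near-zero.

*Step 2: perturbing the sample.* Let $I\subseteq I_*$, $\delta=o(n)$, and $0<\beta\le\frac12$. Independently for each $i$ and each $j\in I$, add $\delta/n$ to $U_{ij}$ with probability $\beta$, subtract $\delta/n$ with probability $\beta$, and otherwise leave it unchanged. Cancel any move that leaves $[0,1]$.

The transition kernel is symmetric, so the new sample $U'$ has the same law as $U$. Its field $S_n'$ agrees with $S_n$ modulo $\Lambda$, so $\mathcal D_n$ holds for both samples or for neither. Consequently, we may prove a property on $\mathcal D_n$, up to a negligible event, by proving it for $U'$. In doing so we may fix $U$ outside a negligible event and disregard atypical $U'$.

Choose $\eta>0$ with $3\eta<\theta_j(\bar z)<1-3\eta$ for all $j$. For each possible jump $v$ of trial $j$, fix an outcome of the other trials that produces it. Say that a run has *type* $(j,v)$ if its other random numbers are below $\eta$ for the successes in that outcome, and above $1-\eta$ for the failures. Such a run has jump $v$ in trial $j$ at all points considered, before and after the perturbation.

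For a typical sample, each subinterval of $[0,n]$ of length $\delta\ge\log^6n$ contains $nU_{ij}$ for at least $c\delta$ runs of type $(j,v)$, and for at most $2\delta$ runs altogether.

*Step 3: separated near-zeros.* We prove the following for each $r\ge1$.

> $(P_r)$ There are $a,b,C>0$ such that on $\mathcal D_n$, outside a negligible event, there are at least $n^b$ near-zeros of norm at most $C\rho_n$, any two of which satisfy $|\psi_j(w)-\psi_j(w')|\ge n^a$ for every $j\in I_r$.

For $r=1$, apply (16) to $w_0$ to obtain a near-zero $\tilde w$. Choose $x_0\in K_0$ with $\omega_jx_0\ne0$ for every $j\in I_1$. Consider the points

$$\tilde w+\nu n^{1/4}x_0,\qquad 1\le\nu\le\lceil n^{1/8}\rceil.$$

By (9) and (15), $S_n$ lies in $\Lambda$ at these points and has norm at most $n^{1/5}$. By (16), each is within $2n^{1/5}$ of a near-zero. For $j\in I_1$, the values of $\psi_j$ at these near-zeros differ by at least $cn^{1/4}$. This proves $(P_1)$.

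*Step 4: the induction.* Assume $(P_r)$. Decrease the exponents so that $a\le1/5$ and $b\le a/12$. Fix a typical $U$ with separated near-zeros $w_\nu$, $1\le\nu\le\lceil n^b\rceil$. Perturb it with $I=I_r$, $\delta=n^a/3$, and $\beta=\frac12$. Put $\Delta_\nu=S_n'(w_\nu)\in\Lambda$.

Only $O(\delta)$ runs can change their output at $w_\nu$, so always $|\Delta_\nu|\le C\delta$. Given $U$, the mean of $\Delta_\nu$ is obtained by shifting each $\theta_j$, $j\in I_r$, by $\pm\delta/n$ and averaging the old field over all choices of signs. The expected output is affine in each $\theta_j$, so this averaging does not change it. By (3),

$$|\mathbb E[\Delta_\nu\mid U]|\le C\sqrt\delta\log^2n.$$

Hoeffding's inequality now gives $|\Delta_\nu|\le\delta^{0.51}$ for all $\nu$, outside a negligible event. By (16), $S_n'$ then has near-zeros $w'_\nu$ with

$$|w_\nu'-(w_\nu-\Delta_\nu)|\le\delta^{0.3}. \tag{17}$$

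For $j\in I_r$, the values $\psi_j(w'_\nu)$ remain at least $\delta$ apart.

Let $j\in I_{r+1}\setminus I_r$. Then $\omega_j$ vanishes on $K_0$ but not on $K_r$. So some trial $j'\in I_r$ has a possible jump $v$ with $\omega_jv\ne0$. Consider the runs of type $(j',v)$ with

$$0<nU_{ij'}-\psi_{j'}(w_\nu)<\delta.$$

There are at least $c\delta$ of them. The move of each such $U_{ij'}$ adds $v$ or $0$ to $\Delta_\nu$, with equal probabilities. It does not affect $\Delta_{\nu'}$ for $\nu'\ne\nu$, because the values of $\psi_{j'}$ at the near-zeros are at least $3\delta$ apart.

Given all other moves, we thus have $\Delta_\nu=\Delta^*+Bv$, where $\Delta^*$ is fixed and $B$ is binomial with atoms at most $C\delta^{-1/2}$. As a function of $B$, the quantity $\psi_j(w_\nu-\Delta^*-Bv)$ is monotone, with slope bounded away from zero.

Call $\nu$ *spoiled* if, for some $\nu'<\nu$ and some $j\in I_{r+1}\setminus I_r$,

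$$|\psi_j(w_\nu-\Delta_\nu)-\psi_j(w_{\nu'}-\Delta_{\nu'})|\le2\delta^{1/3}.$$

Given $U$ and the earlier $\Delta_{\nu'}$, this has probability at most $Cn^b\delta^{1/3-1/2}\le\frac14$. The number of spoiled indices is therefore stochastically dominated by a binomial variable with success probability $\frac14$. Outside a negligible event, at least half of the indices are unspoiled.

By (17), the corresponding points $w_\nu'$ have values of $\psi_j$ at least $\delta^{1/3}$ apart for every $j\in I_{r+1}$. This proves $(P_{r+1})$ with exponents $a/4$ and $b/2$.

*Step 5: an exact zero.* Take $r$ with $I_r=I_*$, and fix a typical $U$ with near-zeros $w_\nu$ as in $(P_r)$. Perturb it with $I=I_*$, $\delta=\log^6n$, and $\beta=1/\delta$.

Only finitely many elements of $\Lambda$ have norm at most $C_0$. Hence $-S_n(w_\nu)$ is a sum of at most $C_1$ terms $\pm v$, where $C_1$ is a constant and each $v$ is a possible jump of some trial $j\in I_*$. For each term choose a different run of type $(j,v)$, with $nU_{ij}$ less than $\delta$ away from $\psi_j(w_\nu)$. Choose it above that value for a plus sign, and below it for a minus sign.

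At most $C\delta$ of the numbers $U_{ij}$, $j\in I_*$, satisfy $|nU_{ij}-\psi_j(w_\nu)|\le\delta$. Let $\mathcal A_\nu$ be the event that the chosen ones move across $\psi_j(w_\nu)/n$, while the rest of these numbers stay fixed. On $\mathcal A_\nu$ we have $S_n'(w_\nu)=0$, and

$$\mathbb P(\mathcal A_\nu\mid U)\ge\delta^{-C_1}(1-2/\delta)^{C\delta}\ge c\,\delta^{-C_1}.$$

By separation, these events concern disjoint sets of moves, so they are independent given $U$. The probability that none occurs is at most $\exp(-cn^b\delta^{-C_1})$, which is negligible. ∎
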